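\documentclass[11pt,twoside,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}

\title{Collisionless Formation Control for Strings\\ with Size-Independent Safety Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A static nearest-neighbour feedback of singular Cucker--Smale type is constructed for $N$ identical double integrators that follow a leader on the line at constant spacings. It uses only exact relative positions and velocities, and it does not depend on $N$. We bound the gaps from below, and the velocities and control inputs from above, uniformly in time and in $N$. The bounds depend on the largest initial error of a single agent, with spacing errors measured by a barrier function, on the range of the leader's velocity, and on the sum of the amplitudes of the disturbances. None of these has to be small. The initial spacing errors must lie in a bounded interval, which is chosen in the design and may extend down to contact. Without disturbances and behind a leader of constant velocity, the formation is reached at an exponential rate of order $1/N$. This order is optimal among local laws of bounded gain. For leaderless strings, we show that the controller of Choi, Kalise and Peters has no size-independent safety margin at large bounded velocities, and we give a momentum-conserving law that has one.
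\end{abstract}

\section{Introduction}

A decentralized controller for a multi-agent system is designed once and then installed in groups of any size. Its guarantees are useful only if they survive as the group grows. Vehicle platooning is the standard test of this requirement. Each agent must keep a fixed distance to its predecessor using on-board relative measurements, and a long platoon should need neither larger gaps nor stronger actuators than a short one.

Choi, Kalise and Peters \cite{ckp} approached platooning through the Cucker--Smale model \cite{cs} with a singular communication weight \cite{ccmp}. For a string on the line they proved collision avoidance and flocking, as well as exponential convergence to a prescribed pattern under an a priori lower bound on the gaps. Their estimates come from the total energy, which is of order $N$ when every agent carries an error of order one. They reported slow transients in long strings and left the dependence on $N$ for future research. In this work we ask whether a singular interaction can give a safety margin and an input bound that depend only on the errors \emph{per agent}.

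There are well-known obstacles. At constant spacing, disturbances are amplified along the string under identical linear predecessor-following laws \cite{sph} and under linear symmetric bidirectional laws \cite{bh}. Farnam and Sarlette \cite{fs2} extended such impossibility results, in discrete time, to homogeneous nonlinear laws with disturbances on all agents. Nonlinear designs with safety or string stability guarantees usually rely on more information. They use the absolute velocity \cite{ktp}, often through a velocity-dependent spacing \cite{bb,tbb}, or data from the leader \cite{mrs}. Prescribed-performance laws \cite{vbdk} confine the spacing errors by barriers, as we do. A barrier alone, however, gives no bound uniform in $N$ on the distance to it or on the input.

For linear laws with relative measurements more is known. Symmetric position coupling with asymmetric velocity coupling produces waves that lose amplitude on reflection \cite{chv}. For this class, Herman, Knorn and Ahl\'en \cite{hka} proved an energy bound linear in $N$. They also observed numerically a bounded overshoot and a convergence time of order $N$. String stability under disturbances on a fixed number of leading vehicles was obtained in \cite{fs1}. Closest to our work is the serial consensus of Hansson and Tegling \cite{ht1}, in which the closed loop is a composition of two first-order protocols and the transients obey size-independent bounds in the maximum norm. A related factorization for bidirectional strings is due to Pates \cite{pates}. By scaling, no linear law excludes collisions for data of every amplitude. The nonlinear compositional theorem of \cite{ht2} gives convergence to consensus, but no size-independent estimate or safety margin.

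Our main result, Theorem \ref{thm:main}, is such an estimate for a nonlinear law and large data. The agents are identical double integrators without delays, and the spacing errors start in a bounded interval at whose ends the kernel is singular. The theorem bounds the distance to contact, the velocities and the inputs independently of $N$. It allows every leader of bounded velocity and all disturbances with summable amplitudes. Summable amplitudes correspond to the exponent that the impossibility theorem of \cite{fs2} leaves open. In the absence of disturbances, the velocity overshoot can be made arbitrarily small, and the formation is restored in a time of order $N$ once the leader's velocity is constant. To our knowledge, these properties have not been established together for any constant-spacing law with only relative measurements.

The law follows the compositional idea of \cite{ht1,ht2}, so that one family of variables solves a first-order alignment model. The new step is a one-sided differential inequality for a second family, which carries information in the opposite direction and controls the singularity. The two families are lattice counterparts of Riemann invariants. The argument is inspired by the invariant regions of Chueh, Conley and Smoller \cite{ccs} and by their use for hardening elastic media \cite{diperna}.

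The paper is organized as follows. Section \ref{sec:model} introduces the model, and Section \ref{sec:main} contains the main estimate. Section \ref{sec:time} treats overshoot and pattern formation, with matching lower bounds for local laws of bounded gain. Section \ref{sec:free} returns to the leaderless setting of \cite{ckp}. There we show that the original feedback loses its safety margin as $N\to\infty$, and we construct a pairwise law that keeps one.

\section{Problem description and preliminary results}\label{sec:model}

We consider a leader, with index $0$, and $N$ followers numbered from front to back:
\begin{equation}\label{eq:main}
\dot x_0=v_0,\qquad \dot x_i=v_i,\qquad \dot v_i=I_i+u_i+d_i,\qquad i=1,\dots,N.
\end{equation}
The leader's velocity $v_0$ and the disturbances $d_i$ are bounded measurable functions on $[0,\infty)$. In particular, the leader may stop or start instantaneously. Given contact distances $\delta_i\ge0$ and desired distances $z_i>\delta_i$, the gaps and the spacing errors are
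\[
r_i:=x_{i-1}-x_i-\delta_i,\qquad e_i:=x_{i-1}-x_i-z_i,\qquad i=1,\dots,N.
\]
We fix an interval $J=(-\ell,\ell_+)$ with $0<\ell\le\min_i(z_i-\delta_i)$ and $0<\ell_+\le\infty$. Since $r_i\ge \ell+e_i$, no collision occurs while all $e_i$ belong to $J$. The initial data are
\begin{equation}\label{eq:ini}
(e_i(0),v_i(0))=(e_i^0,v_i^0)\in J\times\RR,\qquad i=1,\dots,N.
\end{equation}
For a kernel $\psi$ on $J$ and a constant $\mu>0$, the alignment term and the formation feedback are
\begin{equation}\label{eq:law}
I_i=\psi(e_i)(v_{i-1}-v_i)+\mu(v_{i+1}-v_i),\qquad u_i=\mu\,\psi(e_i)(e_i-e_{i+1}),
\end{equation}
with the conventions $e_{N+1}:=0$ and $v_{N+1}:=v_N$. Thus each agent aligns with its two neighbours and tries to equalize the spacing errors ahead of it and behind it. We use two assumptions.
\begin{itemize}
\item[(A1)] The kernel $\psi:J\to(0,\infty)$ is locally Lipschitz, nonincreasing on $(-\ell,0]$ and nondecreasing on $[0,\ell_+)$. Its primitive $\Psi(e):=\int_0^e\psi(s)\,ds$ maps $J$ onto $\RR$. We write $\psi_0:=\psi(0)$.
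\item[(A2)] The interval $J$ is bounded, $\gamma:=\mu/\psi_0\le1/2$, and
\[
\psi(a)\le\frac{\Psi(b)}{b}\qquad\text{for all } a,b\in J \text{ with } ab<0 \text{ and } |a|\le\gamma|b|.
\]
\end{itemize}
By (A1), $\Psi:J\to\RR$ is an increasing homeomorphism, and
\begin{equation}\label{eq:basic}
\psi(e)\ge\psi_0,\qquad \psi_0|e|\le|\Psi(e)|,\qquad \mu|e|\le\gamma|\Psi(e)|.
\end{equation}

\begin{remark}
For every $\alpha\ge1$ and every finite $\ell_+$, the assumptions hold for
\begin{equation}\label{eq:ex}
\psi(e)=\ell^{-\alpha}(1-\theta(e))^{-\alpha},\qquad
\theta(e):=\max\Big\{-\frac e\ell,\frac e{\ell_+}\Big\},\qquad
\gamma\le\frac12\min\Big\{\frac{\ell}{\ell_+},\frac{\ell_+}{\ell}\Big\}.
\end{equation}
Indeed, $\psi$ is convex, so $\Psi(b)/b\ge\psi(b/2)$, and $|a|\le\gamma|b|$ implies $\theta(a)\le\theta(b/2)$. If $z_i-\delta_i=\ell$, then on a compressed link $\psi(e_i)=r_i^{-\alpha}$ is the kernel of \cite{ckp}. The second singularity, at $\ell_+$, keeps neighbours within a prescribed sensing range.
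\end{remark}

In the variables $(e_i,v_i)_{i=1}^N$, the vector field is locally Lipschitz on $J^N\times\RR^N$, uniformly in $t$. Hence \eqref{eq:main}--\eqref{eq:law} has a unique maximal Carath\'eodory solution on an interval $[0,T_*)$. It is locally Lipschitz in time, and $T_*=\infty$ if it stays in a compact subset of $J^N\times\RR^N$. Differential identities and inequalities are understood almost everywhere.

We introduce the shifted velocities
\[
q_i:=v_i+\mu e_{i+1},\qquad i=0,\dots,N.
\]

\begin{lemma}\label{lem:q}
For $i=1,\dots,N$,
\[
I_i+u_i=\psi(e_i)(q_{i-1}-q_i)+\mu(v_{i+1}-v_i)
\qquad\text{and}\qquad
\dot q_i=\psi(e_i)(q_{i-1}-q_i)+d_i.
\]
\end{lemma}
\begin{proof}
The first identity follows from $q_{i-1}-q_i=v_{i-1}-v_i+\mu(e_i-e_{i+1})$. The second follows from the first and from $\dot e_{i+1}=v_i-v_{i+1}$, which also holds for $i=N$ by our conventions.
\end{proof}

We shall repeatedly use the following standard maximum principle.

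\begin{lemma}\label{lem:max}
Let $f_1,\dots,f_n$ be locally Lipschitz on $[0,T_*)$, and let $G:=\max_k f_k$ satisfy $G(0)\le0$. Suppose that, for almost every $t$, we have $\dot f_k(t)\le0$ whenever $f_k(t)=G(t)>0$. Then $G\le0$ on $[0,T_*)$.
\end{lemma}
\begin{proof}
At almost every $t$, the functions $G,f_1,\dots,f_n$ are all differentiable. If $f_k(t)=G(t)$, then $G-f_k$ has a minimum at $t$, so $\dot G(t)=\dot f_k(t)$. Hence $\dot G\le0$ almost everywhere on the open set $\{G>0\}$. Since $G$ vanishes at the left endpoint of each component of this set, the set is empty.
\end{proof}

\section{Global existence and size-independent estimates}\label{sec:main}

Lemma \ref{lem:q} gives a maximum principle for the $q_i$, but these variables do not see the singularity. Without disturbances one has
\[
\frac{d}{dt}\big(\Psi(e_i)-q_i\big)=\mu\psi(e_i)(e_{i+1}-e_i),
\]
which compares each link with the next one. Each comparison costs the oscillation of $q_i$, so this route only bounds $\Psi(e_i)$ by a multiple of $N$. To avoid the loss, we set
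\[
\Phi^\pm(e):=\min\{\pm\Psi(e),\pm\psi_0e\},\qquad
p_i^\pm:=\pm v_i-\Phi^\pm(e_i),\qquad i=1,\dots,N+1.
\]
Note that $p_{N+1}^\pm=\pm q_N$. By the definition and \eqref{eq:basic},
\begin{equation}\label{eq:pp}
|v_i-\Psi(e_i)|\le\max\{p_i^+,p_i^-\}\le|v_i|+|\Psi(e_i)|.
\end{equation}
The next lemma shows that $p^\pm$ is a subsolution of a linear transport equation wherever it dominates $\pm q$.

\begin{lemma}\label{lem:p}
Suppose that {\rm(A1)} and {\rm(A2)} hold. Fix $i\in\{1,\dots,N\}$ and a sign. At almost every time at which $\pm q_{i-1}\le p_i^\pm$ and $\pm q_i\le p_i^\pm$, we have
\[
\dot p_i^\pm\le\mu\,(p_{i+1}^\pm-p_i^\pm)\pm d_i.
\]
\end{lemma}
\begin{proof}
Replacing $(e,v,d,J,\psi)$ by $(-e,-v,-d,-J,\psi(-\,\cdot))$ preserves the equations for $(e,v)$ and both assumptions. It changes $q$ into $-q$ and exchanges $p^+$ with $p^-$. It therefore suffices to treat the plus sign, which we omit.

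We have $\Phi=\Psi$ on $(-\ell,0]$ and $\Phi(e)=\psi_0e$ on $[0,\ell_+)$. By (A1), $\Phi$ is concave and of class $C^1$ on $J$. Put $a:=e_i$ and $b:=e_{i+1}$. Since $v_{i+1}-v_i=p_{i+1}-p_i+\Phi(b)-\Phi(a)$, the law \eqref{eq:law} gives
\[
\dot p_i=\mu(p_{i+1}-p_i)+d_i+R,
\]
where
\[
R:=\big(\psi(a)-\Phi'(a)\big)(v_{i-1}-v_i)+\mu\big[\Phi(b)-\Phi(a)-\psi(a)(b-a)\big].
\]
We show that $R\le0$.

(i) $a\le0$: Here $\Phi'(a)=\psi(a)$. The first term of $R$ vanishes, and the second is nonpositive by concavity.

(ii) $a>0$: Here $\Phi'(a)=\psi_0\le\psi(a)$ and $p_i=v_i-\psi_0a$. The hypotheses $q_{i-1}\le p_i$ and $q_i\le p_i$ read
\[
v_{i-1}-v_i\le-(\mu+\psi_0)a\qquad\text{and}\qquad \mu b\le-\psi_0a.
\]
The second inequality gives $b<0$ and $a\le\gamma|b|$. Using the first one, we find
\begin{align*}
R&\le-(\psi(a)-\psi_0)(\mu+\psi_0)a+\mu\big[\Psi(b)-\psi(a)b+(\psi(a)-\psi_0)a\big]\\
&=-(\psi(a)-\psi_0)\psi_0a+\mu|b|\Big(\psi(a)-\frac{\Psi(b)}b\Big).
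\end{align*}
Both terms are nonpositive, the second by (A2).
\end{proof}

For a reference velocity $\bar v\in\RR$, which the agents do not need to know, we measure the data by
\begin{equation}\label{eq:data}
M:=\max_{1\le i\le N}|v_i^0-\bar v|+\max_{1\le i\le N}|\Psi(e_i^0)|,\qquad
m:=\sup_{t\ge0}|v_0(t)-\bar v|,\qquad
D:=\sum_{i=1}^ND_i,
\end{equation}
where $D_i:=\sup_{t\ge0}|d_i(t)|$. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that {\rm(A1)} and {\rm(A2)} hold, and let $N\ge1$ and $\bar v\in\RR$. Then the system \eqref{eq:main}--\eqref{eq:law} has a unique global solution. With
\[
W(t):=2M\exp\Big(-\frac{\mu t}{4N}\Big)+\frac{1+\gamma}{1-\gamma}\Big(m+\frac D\mu\Big),
\]
it satisfies, for all $t\ge0$ and $i=1,\dots,N$,
\begin{equation}\label{eq:est}
|\Psi(e_i(t))|\le2W(t),\qquad |v_i(t)-\bar v|\le(1+2\gamma)W(t).
\end{equation}
Moreover, with $\psi^*:=\max\{\psi(e):|\Psi(e)|\le2W(0)\}$,
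\begin{equation}\label{eq:margin}
r_i(t)\ge\ell+\Psi^{-1}(-2W(0))>0,\qquad |I_i(t)+u_i(t)|\le4\psi^*W(t).
\end{equation}
For given $M$, $m$ and $D$, the constants $W(0)$ and $\psi^*$ are independent of $N$.
\end{theorem}

\begin{proof}
The law involves only differences of velocities, so we may assume $\bar v=0$. We work on the maximal interval $[0,T_*)$.

\medskip
\noindent{\it (Comparison functions):} Set
\[
T:=\frac{2N}\mu,\qquad W_\infty:=\frac{1+\gamma}{1-\gamma}\Big(m+\frac D\mu\Big),\qquad
K(t):=\frac MT\exp\Big(-\frac t{2T}\Big),
\]
so that $W=W_\infty+2TK$ and $\dot W=-K$. Let $H:=(1+\gamma)m+\gamma W_\infty+TK$. The definition of $W_\infty$ and the inequality $2\gamma\le1$ give
\begin{equation}\label{eq:H}
H+TK+\frac{1+\gamma}\mu D=W,\qquad H\ge m+\gamma(W+m),\qquad H(0)\ge M.
\end{equation}
We define $Q_0,\dots,Q_N$ and then $P_{N+1},\dots,P_1$ by
\[
Q_0:=H,\quad Q_i:=Q_{i-1}+\frac{K+D_i}{\psi_0},\qquad
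P_{N+1}:=Q_N,\quad P_i:=P_{i+1}+\frac{K+D_i}\mu.
\]
Thus $P_1=H+(NK+D)(1/\psi_0+1/\mu)$. Since $1/\psi_0+1/\mu=(1+\gamma)/\mu$ and $(N+1)/\psi_0+N/\mu\le T$, the identity in \eqref{eq:H} yields
\begin{equation}\label{eq:order}
H=Q_0\le\dots\le Q_N=P_{N+1}\le\dots\le P_1\le W-\frac K{\psi_0}.
\end{equation}
Each $Q_i$ and $P_i$ differs by a constant from $H+\tau K$ for some $\tau\in[0,T]$. As $\dot K\le0$, it follows that
\begin{equation}\label{eq:der}
\dot Q_i,\ \dot P_i\ \ge\ \dot H+T\dot K=\dot W=-K.
\end{equation}

\medskip
\noindent{\it (Invariance):} Let $G$ be the maximum, over both signs, of the functions
\[
\pm q_i-Q_i,\qquad p_i^\pm-P_i\qquad(i=1,\dots,N),\qquad\text{and}\qquad \pm\Psi(e_1)-W-m.
\]
At $t=0$, the quantities $|q_i|$, $p_i^\pm$ and $|\Psi(e_1)|$ in this list are at most $M$, by \eqref{eq:basic} and \eqref{eq:pp}. Hence $G(0)\le0$.

Consider a time at which $G>0$. By \eqref{eq:basic} and \eqref{eq:H},
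\begin{equation}\label{eq:q0}
|q_0|\le m+\gamma|\Psi(e_1)|\le m+\gamma(W+m+G)\le Q_0+G.
\end{equation}
Recalling that $p_{N+1}^\pm=\pm q_N$, we therefore have
\[
|q_j|\le Q_j+G\quad(0\le j\le N),\qquad p_j^\pm\le P_j+G\quad(1\le j\le N+1).
\]
The maximum can be attained in three ways.

(i) If $\pm q_i=Q_i+G$, then Lemma \ref{lem:q} and $\psi\ge\psi_0$ give
\[
\pm\dot q_i\le\psi(e_i)(Q_{i-1}-Q_i)+D_i\le-K.
\]

(ii) If $p_i^\pm=P_i+G$, then $p_i^\pm\ge|q_j|$ for every $j$, by \eqref{eq:order}. Lemma \ref{lem:p} applies and gives
\[
\dot p_i^\pm\le\mu(P_{i+1}-P_i)+D_i=-K.
\]

(iii) If $\pm\Psi(e_1)=W+m+G$, we write $\dot e_1=v_0-(v_1-\Psi(e_1))-\Psi(e_1)$. By \eqref{eq:pp} and \eqref{eq:order},
\[
\pm\dot e_1\le m+(P_1+G)-(W+m+G)\le-\frac K{\psi_0},
\qquad\text{so that}\qquad \pm\frac d{dt}\Psi(e_1)\le-K.
\]

In view of \eqref{eq:der}, the maximizing function has a nonpositive derivative in each case. Lemma \ref{lem:max} gives $G\le0$. Repeating \eqref{eq:q0} with $0$ in place of $G$ gives $|q_0|\le Q_0$. Consequently,
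\begin{equation}\label{eq:pq}
\max_{0\le j\le N}|q_j|\le W-\frac K{\psi_0},\qquad
\max_{1\le i\le N}|v_i-\Psi(e_i)|\le W-\frac K{\psi_0}.
\end{equation}

\medskip
\noindent{\it (Gaps, velocities and inputs):} For $i=1,\dots,N$ we have
\[
\dot e_i=q_{i-1}-\big(v_i-\Psi(e_i)\big)-\Psi(e_i)-\mu e_i.
\]
If $\pm\Psi(e_i)>2W$, then $\pm e_i>0$, and \eqref{eq:pq} gives $\pm\dot e_i\le-2K/\psi_0$. Hence $\pm\frac d{dt}\Psi(e_i)\le-2K=2\dot W$. Lemma \ref{lem:max}, applied to $\pm\Psi(e_i)-2W$, proves the first bound in \eqref{eq:est}. The second follows from
\[
|v_i|\le|q_i|+\gamma|\Psi(e_{i+1})|\le(1+2\gamma)W.
\]
The solution thus stays in a compact subset of $J^N\times\RR^N$, and $T_*=\infty$. The bound on the gaps follows from $r_i\ge\ell+e_i$. Finally, Lemma \ref{lem:q} gives $|I_i+u_i|\le2\psi^*W+4\mu W\le4\psi^*W$.
\end{proof}

\begin{remark}
The comparison functions follow a signal from the leader to the last agent, at speed at least $\psi_0$, and back, at speed $\mu$. The round trip takes a time of order $N/\mu$. By \eqref{eq:q0}, the reflection at the leader multiplies the amplitude by at most $\gamma$, which is why repeated manoeuvres of the leader do not build up.
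\end{remark}

\begin{remark}
For the kernel \eqref{eq:ex}, the margin in \eqref{eq:margin} equals
\[
\ell\exp(-2W(0))\quad\text{if }\alpha=1,\qquad
\big(\ell^{1-\alpha}+2(\alpha-1)W(0)\big)^{-1/(\alpha-1)}\quad\text{if }\alpha>1.
\]
For instance, let $\alpha=2$ and let an undisturbed string start in formation at speed $V$. Suppose that the leader's speed then varies arbitrarily in $[0,V]$. With $\bar v=V$ we get $W\le3V$, so no gap falls below $\ell/(1+6\ell V)$, however long the string is.
\end{remark}

\section{Time-asymptotic behavior and optimality}\label{sec:time}

We first record the consequences of Theorem \ref{thm:main} for overshoot and pattern formation.

\begin{corollary}\label{cor}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that $d_i\equiv0$ for all $i$. Then the following hold for every $N$ and $i=1,\dots,N$.
\begin{itemize}
\item[(i)] If all initial velocities and all values of $v_0$ lie in $[v_-,v_+]$, then
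\[
v_--\mu(\ell+\ell_+)\le v_i(t)\le v_++\mu(\ell+\ell_+),\qquad t\ge0.
\]
\item[(ii)] If the string starts in formation at velocity $\bar v$, then
\[
\sup_{t\ge0}|v_i(t)-\bar v|\le(1+10\gamma)\sup_{t\ge0}|v_0(t)-\bar v|.
\]
\item[(iii)] If $v_0(t)\to\bar v$, then $e_i(t)\to0$ and $v_i(t)\to\bar v$. If $v_0\equiv\bar v$, then
\[
\max\big\{\psi_0|e_i(t)|,\,|v_i(t)-\bar v|\big\}\le4M\exp\Big(-\frac{\mu t}{4N}\Big).
\]
\end{itemize}
\end{corollary}
\begin{proof}
(i) The function $q_0$ and the initial values $q_i(0)$ lie in $[v_--\mu\ell,\,v_++\mu\ell_+]$. By Lemmas \ref{lem:q} and \ref{lem:max}, every $q_i$ stays in this interval. It remains to use $v_i=q_i-\mu e_{i+1}$ and $e_{i+1}\in J$.

(ii) Here $M=D=0$, and $(1+2\gamma)(1+\gamma)/(1-\gamma)\le1+10\gamma$ for $\gamma\le1/2$.

(iii) The estimate is \eqref{eq:est} with $m=D=0$. For the first claim, we apply Theorem \ref{thm:main} from an initial time $s$. The upper limits of $|\Psi(e_i)|$ and $|v_i-\bar v|$ are then at most $6\sup_{t\ge s}|v_0(t)-\bar v|$, and we let $s\to\infty$.
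\end{proof}

We next show that the dependence on $N$ in Theorem \ref{thm:main} cannot be improved by another local law of bounded gain. Consider a trajectory of
\begin{equation}\label{eq:gen}
\dot x_i=v_i,\qquad \dot v_i=a_i+d_i,\qquad e_i(0)=v_i(0)=0,\qquad i=1,\dots,N,
\end{equation}
with locally bounded measurable inputs $a_i$. We say that the inputs have \emph{range $k$ and gain $L$} along this trajectory if, for all $i$ and $t$,
\begin{equation}\label{eq:gain}
|a_i(t)|\le L\max_{\substack{1\le j\le N\\ |j-i|\le k}}\ \sup_{0\le s\le t}\big(|e_j(s)|+|v_{j-1}(s)-v_j(s)|\big).
\end{equation}
This allows nonlinear laws, laws with memory, and laws that depend on $i$, $t$ and $N$. The proof below is a continuous-time version of the finite propagation argument in \cite{fs2}.

\begin{theorem}\label{thm:low}
Let a trajectory of \eqref{eq:gen} satisfy \eqref{eq:gain}. Set $c:=1/((k+1)(1+6L))$ and assume $cN\ge4$.
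\begin{itemize}
\item[(i)] If $d_i\equiv0$ for all $i$ and $v_0\equiv V>0$, then $\max_ie_i(t)\ge cV/2$ at $t=cN$. If in addition $v_N\le(1+\varepsilon)V$ at all times for some $\varepsilon>0$, the same bound holds for all $t\in[cN,\,cN+cN/(4\varepsilon)]$.
\item[(ii)] If $v_0\equiv0$ and $d_i\equiv D/N>0$ for all $i$, then $v_N(cN)\ge3cD/4$.
\end{itemize}
\end{theorem}
\begin{proof}
For $i=0,\dots,N$, set $\xi_i:=x_i-x_i(0)$ and $B:=V$ in case (i). In case (ii), set $B:=D/N$ and $\xi_i:=x_i-x_i(0)-Bt^2/2$. In both cases, for $i\ge1$,
\[
e_i=\xi_{i-1}-\xi_i,\qquad \ddot\xi_i=a_i,\qquad \xi_i(0)=\dot\xi_i(0)=0.
\]
The functions $\rho_i(t):=\sup_{s\le t}(|\xi_i(s)|+|\dot\xi_i(s)|)$ satisfy $\rho_0(t)\le B\exp(t)$ and
\[
\rho_i(t)\le\int_0^t\Big(\rho_i(s)+2L\max_{j\ge i-k-1}\rho_j(s)\Big)\,ds,\qquad i=1,\dots,N,
\]
where $j$ ranges in $\{0,\dots,N\}$. Let $Z(t)$ be the maximum of $B\exp(t)$ and of the numbers $\exp(i/(k+1))\rho_i(t)$, $1\le i\le N$. Since $2\exp(1)<6$, we obtain
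\[
Z(t)\le B+(1+6L)\int_0^tZ(s)\,ds.
\]
Gr\"onwall's lemma gives $\rho_N(t)\le B\exp\big((1+6L)t-N/(k+1)\big)$, so $\rho_N(cN)\le B$.

In case (ii), this yields $v_N(cN)\ge B(cN-1)\ge3cD/4$. In case (i), at the times in the statement,
\[
\sum_{i=1}^Ne_i(t)=Vt-\xi_N(t)\ge V\big(cN-1-\varepsilon(t-cN)\big)\ge\frac{cNV}2.
\]
For $t=cN$ no bound on $v_N$ is needed.
\end{proof}

\begin{remark}
Fix $\psi$ and $V$, and consider the velocity step in (i). By Theorem \ref{thm:main}, the law \eqref{eq:law} has range $1$ and a gain bounded independently of $N$ and $\gamma$. Assumption (A2) persists as $\gamma$ decreases. By Corollary \ref{cor}, the relative overshoot is at most $\varepsilon=10\gamma$, and any fixed tolerance is met after a time of order $N/\varepsilon$. The settling time therefore has the optimal order in both $N$ and $\varepsilon$.

In (ii), the $\ell^p$ norm of $(D_1,\dots,D_N)$ tends to zero as $N\to\infty$ for every $p>1$, while the velocity error does not. Hence, for local laws of bounded gain, the sum $D$ in Theorem \ref{thm:main} cannot be replaced by such a norm.
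\end{remark}

\section{Safety margins for leaderless strings}\label{sec:free}

The string of \cite{ckp} has no leader, and each link exerts opposite forces on its two agents:
\begin{equation}\label{eq:free}
\dot x_j=v_j,\qquad \dot v_j=\sigma_j-\sigma_{j+1},\qquad j=0,\dots,N,\qquad \sigma_0=\sigma_{N+1}=0.
\end{equation}
In our notation, the link forces used there are
\begin{equation}\label{eq:ckp}
\sigma_i=r_i^{-\alpha}\,\dot r_i+\frac{e_i}{(1+e_i^2)^\beta},\qquad i=1,\dots,N,\qquad \beta>0.
\end{equation}
If $\alpha\ge1$ and the initial gaps are positive, the solution is global and the gaps stay positive. This is \cite[Theorem 1]{ckp}, after a reflection of the line. We first show that this guarantee degenerates in long strings, even when they start at the desired distances with bounded velocities.

\begin{theorem}\label{thm:jam}
Let $\alpha\ge1$, $\beta>0$, $z_i-\delta_i=\ell$ for all $i$, and $V\ge3\ell$. Let $n:=N+1$ be even. Consider the solution of \eqref{eq:free}--\eqref{eq:ckp} with $e_i(0)=0$, $v_j(0)=-V$ for $j<n/2$, and $v_j(0)=V$ for $j\ge n/2$. Then
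\[
\inf_{t\ge0}\min_{1\le i\le N}r_i(t)\le
\begin{cases}
\ell\exp(-VN/9)&\text{if }\alpha=1,\\[1mm]
\big((\alpha-1)VN/9\big)^{-1/(\alpha-1)}&\text{if }\alpha>1.
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $S_i:=\sum_{j=i}^Nv_j$ for $i=0,\dots,n$. The total momentum vanishes, so $S_0=S_n=0$. For $i=1,\dots,N$,
\[
\dot S_i=\sigma_i,\qquad S_i(0)=V\min\{i,n-i\},\qquad \dot r_i=S_{i-1}-2S_i+S_{i+1}.
\]
All sums below run over $i=1,\dots,N$. The weights $w_i:=i(n-i)/2$ vanish at $i=0$ and $i=n$, and their second difference is $-1$. Summation by parts gives $\frac d{dt}\sum w_ir_i=-\sum S_i$. Since the gaps are positive, for every $\tau>0$ we have
\[
\int_0^\tau\sum S_i\,dt\le\ell\sum w_i\le\frac{\ell n^3}{12}.
\]
Let $\Theta(r):=\int_\ell^rs^{-\alpha}\,ds$. The last term in \eqref{eq:ckp} is at least $-\ell$, because $e_i>-\ell$. Integrating $\dot S_i=\sigma_i$ thus gives
\[
\Theta(r_i(t))\le S_i(t)-S_i(0)+\ell t.
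\]
We use $\sum S_i(0)=Vn^2/4$ and choose $\tau=\ell n/V$ to obtain
\[
\int_0^\tau\sum\Theta(r_i)\,dt\le\ell n^3\Big(\frac1{12}-\frac14+\frac{\ell^2}{2V^2}\Big)\le-\frac{\ell n^3}9.
\]
Hence $\Theta(r_i(t))\le-\ell n^3/(9N\tau)\le-VN/9$ for some $i$ and some $t\le\tau$. Inverting $\Theta$ gives the claim.
\end{proof}

The proof uses that the position feedback pushes with a bounded force. A size-independent margin can be recovered within the structure \eqref{eq:free} by matching this force to the kernel. Under (A1), we define
\begin{equation}\label{eq:sym}
g(s):=\int_0^s\psi\big(\Psi^{-1}(y)\big)\,dy,\qquad
\sigma_i:=g\big(\Psi(e_i)+v_{i-1}-v_i\big),\qquad i=1,\dots,N.
\end{equation}
To first order in $\dot e_i$, this force is $\psi(e_i)\dot e_i+\int_0^{e_i}\psi(s)^2\,ds$. It thus combines the Cucker--Smale interaction with a feedback that is singular at contact.

\begin{theorem}\label{thm:free}
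Suppose that {\rm(A1)} holds, where $\ell_+=\infty$ is allowed, and let $e_i^0\in J$ for all $i$. For $\bar v\in\RR$, let $M$ be as in \eqref{eq:data}, with the velocity of agent $0$ included in the first maximum. Then \eqref{eq:free} with the forces \eqref{eq:sym} has a unique global solution. For all agents $j$, all links $i$ and all $t\ge0$,
\[
|v_j(t)-\bar v|\le M,\qquad |\Psi(e_i(t))|\le M,\qquad |\dot v_j(t)|\le g(2M)-g(-2M).
\]
Moreover, as $t\to\infty$, every $e_i$ tends to zero and every $v_j$ tends to the mean initial velocity.
\end{theorem}
\begin{proof}
We may assume $\bar v=0$. The function $g$ is of class $C^1$, concave on $(-\infty,0]$ and convex on $[0,\infty)$. It satisfies $g(0)=0$, $g'\ge\psi_0$ and $g'(\Psi(e))=\psi(e)$. In particular, there is a unique maximal solution.

\medskip
\noindent{\it (Uniform bounds):} For each link $i$, put
\[
y_i:=\Psi(e_i),\qquad \tilde q_i:=v_{i-1}+y_i,\qquad \tilde p_i:=v_i-y_i,\qquad
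s_i:=\tilde q_i-v_i=v_{i-1}-\tilde p_i.
\]
Then $\sigma_i=g(s_i)$ and $\dot y_i=g'(y_i)(s_i-y_i)$. Let $\Gamma$ be the maximum of all $v_j$, $\tilde q_i$ and $\tilde p_i$. Since $g$ is increasing,
\[
\sigma_j\le g(\Gamma-v_j),\qquad \sigma_{j+1}\ge g(v_j-\Gamma),\qquad j=0,\dots,N.
\]
For $\sigma_0$ and $\sigma_{N+1}$, these bounds hold because $\Gamma\ge v_j$. We again distinguish three cases.

(i) If $v_j=\Gamma$, then $\dot v_j\le g(0)-g(0)=0$.

(ii) If $\tilde q_i=\Gamma$, then $y_i=\Gamma-v_{i-1}\ge0$ and $s_i=\Gamma-v_i\ge0$. By convexity,
\[
\frac{d\tilde q_i}{dt}=\sigma_{i-1}-\sigma_i+\dot y_i\le g(y_i)-g(s_i)+g'(y_i)(s_i-y_i)\le0.
\]

(iii) If $\tilde p_i=\Gamma$, then $y_i=v_i-\Gamma\le0$ and $s_i=v_{i-1}-\Gamma\le0$. By concavity,
\[
\frac{d\tilde p_i}{dt}=\sigma_i-\sigma_{i+1}-\dot y_i\le g(s_i)-g(y_i)-g'(y_i)(s_i-y_i)\le0.
\]

Since $\Gamma(0)\le M$, Lemma \ref{lem:max} gives $\Gamma\le M$. The function $s\mapsto-g(-s)$ has the same monotonicity and convexity properties as $g$, so the argument also applies to $(-v,-y)$. Hence $|v_j|$, $|\tilde q_i|$ and $|\tilde p_i|$ are at most $M$, and $|s_i|\le2M$. This bounds the accelerations. Finally, $\dot y_i=g'(y_i)(\tilde q_i-\tilde p_i-2y_i)$, so Lemma \ref{lem:max} gives $|y_i|\le M$. The orbit of $(e,v)$ is relatively compact in $J^N\times\RR^{N+1}$, and the solution is global.

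\medskip
\noindent{\it (Convergence):} The mean velocity is conserved, and
\[
\frac d{dt}\Big(\frac12\sum_{j=0}^Nv_j^2+\sum_{i=1}^N\int_0^{e_i}g(\Psi(s))\,ds\Big)
=-\sum_{i=1}^N\big(g(y_i+\dot e_i)-g(y_i)\big)\dot e_i\le-\psi_0\sum_{i=1}^N\dot e_i^{\,2}.
\]
By LaSalle's invariance principle, all velocities equal the mean velocity on the $\omega$-limit set. On this invariant set the accelerations vanish, so $\sigma_i=\sigma_0=0$ for all $i$. This means $g(\Psi(e_i))=0$, that is, $e_i=0$.
\end{proof}

\begin{remark}
Let $z_i-\delta_i=\ell$ and $\psi(e)=\max\{(\ell+e)^{-\alpha},\ell^{-\alpha}\}$ on $(-\ell,\infty)$, with $\alpha\ge1$. Theorem \ref{thm:free} then covers every initial configuration with positive gaps. For $\alpha=2$ and the data of Theorem \ref{thm:jam}, it keeps all gaps at least $\ell/(1+\ell V)$. Under \eqref{eq:ckp}, some gap falls to $9/(VN)$ or less.
\end{remark}

\subsection*{Conclusions}

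A singular alignment term prevents contact in a string of any fixed length, but with the feedback of \cite{ckp} the distance to contact can vanish as the string grows. Tying the position feedback to the kernel produces maximum principles, and these replace the total energy by a bound per agent. For the law \eqref{eq:law}, they give size-independent bounds on gaps, velocities and inputs for large data, together with a settling time of optimal order.

The results concern an idealized model. All agents share the same kernel and gains, measurements are exact and undelayed, and no sign constraint is imposed on the velocities. The inputs are proved to be bounded, but they are not saturated at a prescribed level. Theorem \ref{thm:main} covers modelling errors only through their contribution to $D$, and it requires a bounded interval of spacing errors. Theorem \ref{thm:free} removes the latter restriction for leaderless strings, but it gives no rate of convergence. Whether the large-data bounds persist under a small actuator lag common to all agents remains open.

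\begin{thebibliography}{99}

\bibitem{bh}
P.~Barooah and J.~P. Hespanha.
\newblock Error amplification and disturbance propagation in vehicle strings with decentralized linear control.
\newblock In {\em Proc. 44th IEEE Conference on Decision and Control}, pages 4964--4969, 2005.

\bibitem{bb}
T.~Berger and B.~Besselink.
\newblock String stability and guaranteed safety via funnel cruise control for vehicle platoons.
\newblock arXiv:2405.07262, 2024.

\bibitem{chv}
C.~E. Cantos, D.~K. Hammond, and J.~J.~P. Veerman.
\newblock Transients in the synchronization of asymmetrically coupled oscillator arrays.
\newblock {\em Eur. Phys. J. Special Topics}, 225, 2016.

\bibitem{ccmp}
J.~A. Carrillo, Y.-P. Choi, P.~B. Mucha, and J.~Peszek.
\newblock Sharp conditions to avoid collisions in singular Cucker--Smale interactions.
\newblock {\em Nonlinear Anal. Real World Appl.}, 37:317--328, 2017.

\bibitem{ckp}
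Y.-P. Choi, D.~Kalise, and A.~A. Peters.
\newblock Collisionless and decentralized formation control for strings.
\newblock arXiv:2102.13621, 2021.

\bibitem{ccs}
K.~N. Chueh, C.~C. Conley, and J.~A. Smoller.
\newblock Positively invariant regions for systems of nonlinear diffusion equations.
\newblock {\em Indiana Univ. Math. J.}, 26:373--392, 1977.

\bibitem{cs}
F.~Cucker and S.~Smale.
\newblock Emergent behavior in flocks.
\newblock {\em IEEE Trans. Automat. Control}, 52(5):852--862, 2007.

\bibitem{diperna}
R.~J. DiPerna.
\newblock Convergence of approximate solutions to conservation laws.
\newblock {\em Arch. Rational Mech. Anal.}, 82:27--70, 1983.

\bibitem{fs1}
A.~Farnam and A.~Sarlette.
\newblock String stability towards leader thanks to asymmetric bidirectional controller.
\newblock arXiv:1603.05498, 2016.

\bibitem{fs2}
A.~Farnam and A.~Sarlette.
\newblock Towards a comprehensive impossibility result for string stability.
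\newblock arXiv:1804.04858, 2018.

\bibitem{ht1}
J.~Hansson and E.~Tegling.
\newblock Closed-loop design for scalable performance of vehicular formations.
\newblock {\em IEEE Trans. Control Netw. Syst.}, 2025.

\bibitem{ht2}
J.~Hansson and E.~Tegling.
\newblock Compositional design for time-varying and nonlinear coordination.
\newblock arXiv:2504.07226, 2025.

\bibitem{hka}
I.~Herman, S.~Knorn, and A.~Ahl\'en.
\newblock Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling.
\newblock {\em Automatica}, 82:13--20, 2017.

\bibitem{ktp}
I.~Karafyllis, D.~Theodosis, and M.~Papageorgiou.
\newblock Nonlinear cruise controllers with bidirectional sensing for a string of vehicles.
\newblock arXiv:2501.08227, 2025.

\bibitem{mrs}
J.~Monteil, G.~Russo, and R.~Shorten.
\newblock On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems.
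\newblock arXiv:1801.07564, 2018.

\bibitem{pates}
R.~Pates.
\newblock Exploiting heterogeneity in the decentralised control of platoons.
\newblock arXiv:2406.07271, 2024.

\bibitem{sph}
P.~Seiler, A.~Pant, and K.~Hedrick.
\newblock Disturbance propagation in vehicle strings.
\newblock {\em IEEE Trans. Automat. Control}, 49(10):1835--1842, 2004.

\bibitem{tbb}
P.~S. Trakas, C.~P. Bechlioulis, and T.~Berger.
\newblock Safe platooning under input constraints with link-wise velocity string stability.
\newblock arXiv:2610.39964, 2026.

\bibitem{vbdk}
C.~K. Verginis, C.~P. Bechlioulis, D.~V. Dimarogonas, and K.~J. Kyriakopoulos.
\newblock Robust distributed control protocols for large vehicular platoons with prescribed transient and steady-state performance.
\newblock {\em IEEE Trans. Control Syst. Technol.}, 26(1):299--304, 2018.

\end{thebibliography}
\end{document}
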